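# Graph Trend Filtering Classes in Dimension d = 2k + 2: A Parity Effect, and the Exact Minimax Risk for Odd k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian denoising on a $d$-dimensional grid with $n$ nodes, over the higher-order total variation (TV) classes associated with graph trend filtering (GTF) and Kronecker trend filtering (KTF) of order $k$. Existing bounds give the two classes the same minimax rate, up to log factors. We resolve these factors in the critical dimension $d=2k+2$, for a fixed noise level and radii $C_n=n^{\alpha+o(1)}$, $0<\alpha<1$. For odd $k$, the GTF class has minimax risk of order $C_n\log n/n$. We find the exact constant, which can be set by the boundary of the grid, and show that GTF attains it. The GTF class with even $k$, and the KTF class with any $k$, have the smaller rate $C_n\sqrt{\log n}/n$. Finally, over the odd-order GTF class, the best estimator acting separately on blocks of at most $b$ coefficients, in the best orthonormal basis, misses the minimax risk by a factor of exact order $\sqrt{\log n/\log(2b)}$. In particular, no basis makes thresholding rate optimal over this class.

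## 1 Introduction

Consider the $d$-dimensional grid graph with nodes $\{1,\ldots,N\}^d$, and let $n=N^d$. We observe

$$y=\theta_0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$

and wish to estimate $\theta_0$. Sadhanala, Wang, Sharpnack and Tibshirani [17] proposed two models of higher-order smoothness for this problem:

$$\mathcal T_d^k(C_n)=\{\theta:\|\Delta^{(k+1)}\theta\|_1\le C_n\},\qquad \widetilde{\mathcal T}_d^k(C_n)=\{\theta:\|\widetilde\Delta^{(k+1)}\theta\|_1\le C_n\}.$$

Here $\Delta^{(k+1)}$ and $\widetilde\Delta^{(k+1)}$ are the GTF and KTF penalty operators, reviewed in Section 2. They proved the same minimax lower bound for both classes, and matched it up to log factors when $d=2$.

**Motivation.** Two questions arise from this theory. Can the log factors be removed? And are the two classes equally hard? We take up both in the dimension $d=2k+2$, where the minimax rate changes form [18] and the lower bounds of [17] read $C_n/n$. Both answers are negative, and the correct power of $\log n$ depends on the parity of $k$.

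The reason is that for odd $k$, the GTF class contains point sources, whose energy is spread evenly over about $\log n$ scales. A source can be too weak to find at any one scale and still be easy to find from all scales together. GTF pools this evidence. Coordinatewise shrinkage cannot, in any basis.

**Related work.** GTF is due to [19]. For $k=0$, upper bounds appear in [12], and [16] obtains a lower bound of order $C_n\sqrt{\log(n/C_n)}/n$ by embedding an $\ell_1$ ball. That embedding works for every $k$. The closest work is [18], which extends [17] to all $k,d$ (treating GTF in its Appendix B), with upper bounds of order $C_n\log n/n$ when $d=2k+2$. Thus a gap of $\sqrt{\log n}$ remained. For $k=0$, it is closed by the weak-$\ell_1$ bound on Haar coefficients in [6], and we claim no novelty in that case. Coordinatewise wavelet shrinkage is rate optimal over univariate TV classes [10]; for block shrinkage, see [4].

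Our proofs borrow several ideas. The noise field dual to the odd-order penalty is log-correlated; for $k=1$ it is a version of the four-dimensional membrane model, whose maximum was studied in [13]. Near the boundary, we bound it as in the generalized random energy model [8]. Locating one source resembles detecting a path in a tree [2]. We pass from mutual information to estimation error as in work on all-or-nothing transitions [15]. Lemma 1 is in the spirit of Lieb's bounds for potentials of orthonormal functions [14], and Lemma 2 is a discrete, higher-order version of results in [5, 6].

**Summary of contributions.** Throughout, $d=2k+2$, $\sigma$ is fixed, and $C_n=n^{\alpha+o(1)}$ with $0<\alpha<1$.

- For odd $k$, we raise the lower bound over the GTF class to order $C_n\log n/n$, with the exact constant. We prove that GTF attains this constant.
- For the even-order GTF classes and all KTF classes, we show that the minimax rate is $C_n\sqrt{\log n}/n$.
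- For odd $k$ and every block size, we determine the best rate attainable over the GTF class by blockwise estimation in an orthonormal basis.

**Notation.** We write $a\lesssim b$ if $a\le Kb$ for large $n$, where $K$ depends only on fixed parameters. We write $a\asymp b$ if also $b\lesssim a$, and $a\sim b$ if $a/b\to1$. Distances $|x-x'|$ between nodes use the max norm, and $\delta_x$ is the indicator of node $x$. The minimax risk is

$$R(\mathcal K)=\inf_{\hat\theta}\sup_{\theta_0\in\mathcal K}\mathbb E[\mathrm{MSE}(\hat\theta,\theta_0)],\qquad \mathrm{MSE}(\hat\theta,\theta_0)=\tfrac1n\|\hat\theta-\theta_0\|_2^2.$$

We abbreviate $m=k+1$. As $N\to\infty$ with $k$ and $\sigma$ fixed, our standing assumption is

$$d=2m,\qquad C_n=N^{\gamma+o(1)}\quad\text{for some }\gamma\in(0,d).\tag{2}$$

The canonical scaling of [17] is $C_n\asymp\sqrt n$, that is, $\gamma=m$.

## 2 Trend filtering methods

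**Review: GTF and KTF.** Both estimators minimize $\frac12\|y-\theta\|_2^2+\lambda\|\Delta\theta\|_1$ for a penalty operator $\Delta$. Let $D$ be the edge incidence matrix of the grid, and $L=D^TD$ its Laplacian. GTF uses

$$\Delta^{(k+1)}=DL^{k/2}\ \text{ for even }k,\qquad \Delta^{(k+1)}=L^{(k+1)/2}\ \text{ for odd }k.$$

KTF uses $\widetilde\Delta^{(k+1)}$, whose rows are the $(k+1)$st order differences along coordinate directions that fit inside the grid.

**Block estimators.** Fix an orthogonal decomposition $\mathbb R^n=\bigoplus_tS_t$ with $\dim S_t\le b$, and let $\Pi_t$ be the projection onto $S_t$. We call $\hat\theta$ a *$b$-block estimator* if each $\Pi_t\hat\theta$ is a measurable function of $\Pi_ty$. The decomposition and the functions may depend on $n,\sigma,C_n$, but are chosen before seeing $y$. Let $R_b(\mathcal K)$ be the minimax risk over all such estimators, the choice of decomposition included. The case $b=1$ covers every coordinatewise rule in every orthonormal basis.

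**Structure of the classes.** Negative powers of $L$ will refer to its pseudoinverse. For odd $k$, define the *point source* at $x$ by $g_x=L^{-m/2}\delta_x$. Every signal is a constant plus a combination of sources:

$$\theta=\bar\theta\mathbb 1+\sum_x(\Delta^{(k+1)}\theta)(x)\,g_x.\tag{3}$$

When $d=2m$, we have $\|g_x\|_2^2\asymp\log n$. The next lemma says that, on average over $x$, this energy is carried in any basis by coefficients of constant size. All proofs are in the supplement.

**Lemma 1.** *Let $k$ be odd and $d=2k+2$. For any orthogonal projection $\Pi$ of rank at most $b$,*

$$\sum_x\|\Pi g_x\|_2^4\lesssim\log(2b)\sum_x\|\Pi g_x\|_2^2.$$

The other classes admit sparse approximations with no logarithmic loss.

**Lemma 2.** *Let $d=2k+2$. Let $\Delta$ be the KTF operator, or the GTF operator with $k$ even. There is a dictionary of at most $n+1$ vectors with the following property. For all $\theta\in\mathbb R^n$ and $\tau>0$, some subset $A$ of it satisfies*

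$$|A|\lesssim1+\|\Delta\theta\|_1/\tau,\qquad \mathrm{dist}^2(\theta,\mathrm{span}\,A)\lesssim\tau\|\Delta\theta\|_1.$$

## 3 Upper bounds on estimation error

**Error bounds for odd-order GTF.** Define

$$\kappa=\frac{2}{(4\pi)^{k+1}k!},\qquad \Lambda(\gamma)=\max_{j\in\{0,\ldots,d-1\}}\sqrt{2^{j+1}\kappa(d-j)}\,\Big(1-\frac{\gamma}{d-j}\Big).\tag{4}$$

The index $j$ is the codimension of a face of the grid, with $j=0$ for the interior. Note that $\Lambda(\gamma)>0$.

**Theorem 1.** *Assume (2), with $k$ odd. For any fixed $\eta>0$, the GTF estimator with $\lambda=\sigma(\Lambda(\gamma)+\eta)\log N$ satisfies*

$$\sup_{\theta_0\in\mathcal T_d^k(C_n)}\mathbb E[\mathrm{MSE}(\hat\theta,\theta_0)]\le(\Lambda(\gamma)+\eta+o(1))\,\frac{\sigma C_n\log N}{n}.$$

**Remark 1.** The usual analysis takes $\lambda$ above the maximum of a dual noise field. To get the constant, we instead allow the field $L^{-m/2}\epsilon$ to exceed $\lambda$. We then repair it scale by scale, on a random collection of $o(C_n)$ cubes.

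**Error bounds for the remaining classes.** Lemma 2 and model selection give an upper bound that meets the known $\ell_1$ ball lower bound.

**Theorem 2.** *Assume (2). For every $k\ge0$,*

$$R\big(\widetilde{\mathcal T}_d^k(C_n)\big)\asymp\frac{\sigma C_n\sqrt{\log n}}{n}.$$

*For even $k$, the same holds for $R(\mathcal T_d^k(C_n))$.*

## 4 Lower bounds on estimation error

**Minimax risk for odd-order GTF classes.** We place about $C_n$ sources, with alternating signs, at random positions on one face of the grid. Their amplitude is just below the level at which the data begin to reveal their positions. The resulting bound matches Theorem 1.

**Theorem 3.** *Assume (2), with $k$ odd. Then*

$$R\big(\mathcal T_d^k(C_n)\big)\sim\Lambda(\gamma)\,\frac{\sigma C_n\log N}{n}.$$

**Remark 2.** In this setting, the lower bound in Theorem 5 of [17] is short by a full factor of $\log n$, and the order of the upper bound in [18] cannot be improved by any estimator. By Theorem 2, the GTF class is harder than the KTF class of the same order and radius, by a factor of order $\sqrt{\log n}$.

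**Remark 3.** For $k=1$ and $d=4$,

$$\Lambda(\gamma)=\frac1\pi\max\Big\{1-\frac\gamma4,\ \sqrt{\frac32}\Big(1-\frac\gamma3\Big),\ \sqrt2\Big(1-\frac\gamma2\Big)\Big\}.$$

As the radius grows, the maximizing face changes from dimension 2 to dimension 3, and then to the interior. At the canonical scaling, $R(\mathcal T_4^1(C_n))\sim\sigma C_n\log n/(8\pi n)$. For every odd $k\ge3$, the term $j=1$ in (4) exceeds the term $j=0$ at the canonical scaling. The minimax constant is then set by sources on the boundary, which holds a vanishing fraction of the nodes.

**Minimax rates for block estimators.** Lemma 1 leads to a lower bound that holds in all bases at once. A multiwavelet construction shows that it is tight.

**Theorem 4.** *Assume (2), with $k$ odd. Uniformly over $1\le b\le n$,*

$$R_b\big(\mathcal T_d^k(C_n)\big)\asymp\frac{\sigma C_n\log n}{n}\sqrt{\frac{\log n}{\log(2b)}}.$$

**Remark 4.** Over this class, GTF beats every coordinatewise rule, in every orthonormal basis, by a factor of at least order $\sqrt{\log n}$. Blocks of size $\log n$, as in [4], recover only a factor $\sqrt{\log\log n}$. Rate optimality requires blocks of size $n^{\Omega(1)}$. By contrast, thresholding is well suited to classes that have an unconditional basis [9].

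## 5 Discussion

In dimension $2k+2$, the choice between the two higher-order TV penalties affects the minimax rate. Odd-order GTF classes are the harder ones, and GTF is asymptotically minimax over them, constant included.

Our results assume polynomially growing radii, and the tuning in Theorem 1 uses $\gamma$ and $\sigma$. Theorem 2 gives only the order of the risk. Its upper bound uses model selection, and we do not claim that KTF or even-order GTF attains it. Theorem 4 does not cover redundant frames, data-driven bases, or thresholds tuned from the whole sample.

---

# Supplement

By rescaling, we take $\sigma=1$. An unmarked norm is Euclidean.

## A.1 Lemma A.1

We first split $L$ into frequency bands. Fix a smooth $\varphi\ge0$, compactly supported in $(4d,64d)$, with $\sum_{l\in\mathbb Z}\varphi(4^lt)=1$ for $t>0$. Let $\Phi_l=\varphi(4^lL)$. The nonzero eigenvalues of $L$ lie in $[4/N^2,4d]$. Hence, for some $l_*$ with $2^{l_*}\asymp N$,

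$$\sum_{l=1}^{l_*}\Phi_l=I-\mathbb 1\mathbb 1^T/n,\qquad \Phi_l\Phi_{l'}=0\ \text{ if }|l-l'|\ge2.$$

Extend grid functions to the torus $(\mathbb Z/2N\mathbb Z)^d$, evenly under each reflection $x_i\mapsto1-x_i$. Then $L$ acts as the torus Laplacian. We write $\nabla^t$ for any product of $t$ forward differences of the extension. Define

$$\rho_i(x)=\min\{x_i-1,N-x_i\},\qquad j_l(x)=\#\{i:\rho_i(x)<2^l\},\qquad v_j=2^j\kappa,$$

and let $g_{x,l}=L^{-m/2}\Phi_l\delta_x$.

**Lemma A.1.** *Let $d=2m$.*

*(a) For fixed $s,t,M\ge0$, with differences taken in either variable,*

$$|\nabla^t(L^{-s}\Phi_l)(x,x')|\lesssim2^{l(2s-d-t)}(1+|x-x'|/2^l)^{-M}.$$

*In particular, $\|\nabla_x^tg_{x,l}\|\lesssim2^{-lt}$ and $|\nabla^tg_x(x')|\lesssim(1+|x-x'|)^{-m-t}$.*

*(b) If $c_1,\ldots,c_{l_*}$ are bounded and change value a bounded number of times, then uniformly in $x$,*

$$\Big\|\sum_lc_lg_{x,l}\Big\|^2=(\log2)\sum_lc_l^2\,v_{j_l(x)}+O(1).$$

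*Proof.* Let $\omega(\xi)=\sum_i4\sin^2(\xi_i/2)$ and $F=\omega^{-s}\varphi(4^l\omega)$. The torus kernel is

$$f(z)=(2N)^{-d}\sum_\xi F(\xi)e^{\mathrm i\xi\cdot z},\qquad \xi\in(\pi/N)\mathbb Z^d\cap(-\pi,\pi]^d.$$

The function $F$ is supported where $|\xi|\asymp2^{-l}$, and its derivatives of order $r$ are $O(2^{l(2s+r)})$. Each difference in $z$ multiplies it by a smooth factor of size $O(2^{-l})$. Summation by parts in $\xi$ gives the bound in (a) for $f$. The grid kernel is $\sum f(x-x'')$, over the $2^d$ mirror images $x''$ of $x'$, and no image is closer to $x$ than $x'$ is. This proves the first claim. The other two follow with $s=m/2$, by summing squares over $x'$ and by summing over $l$, respectively.

For (b), take $s=m$. Replacing the Riemann sum by an integral, and $\omega(\xi)$ by $\|\xi\|^2$, gives

$$f(0)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\varphi(\|\xi\|^2)}{\|\xi\|^d}\,d\xi+O(2^l/N+4^{-l}).$$

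The main term is $\kappa\log2$, since $\int\varphi(t)\,dt/t=\log4$ and the unit sphere has area $(2\pi)^d\kappa$.

Reflecting coordinate $i$ moves $x$ by torus distance $r_i=2\rho_i(x)+1$. There are $2^{j_l(x)}$ images that reflect only coordinates with $\rho_i(x)<2^l$. For these we compare with $f(0)$, using $|\nabla f|\lesssim2^{-l}$. For the others we use $|f(z)|\lesssim2^l/|z|$. Thus

$$(L^{-m}\Phi_l)(x,x)=v_{j_l(x)}\log2+O\Big(\frac{2^l}N+4^{-l}+\sum_i\min\Big\{\frac{r_i}{2^l},\frac{2^l}{r_i}\Big\}\Big).$$

The errors sum over $l$ to $O(1)$. Finally, the products $\langle g_{x,l},g_{x,l'}\rangle$ are bounded, vanish for $|l-l'|\ge2$, and sum over $l'$ to $(L^{-m}\Phi_l)(x,x)$. Replacing $c_lc_{l'}$ by $c_l^2$ in the expanded square therefore costs $O(1)$. ∎

## A.2 Proof of Lemma 1

Consider the vector-valued functions $F(x)=\Pi g_x$ and $F_l(x)=\Pi g_{x,l}=\sum_{x'}\Phi_l(x,x')F(x')$. Write $\|F\|_p^p=\sum_x\|F(x)\|^p$. We may assume $F\ne0$. Define real numbers $l_0,l_1$ by $\|F\|_2^2=2^{l_0d}$ and $l_1=l_0-\log_2(2b)$.

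For $l>l_0$, Cauchy–Schwarz and Lemma A.1(a) give $\|F_l(x)\|\lesssim2^{(l_0-l)d/2}$. These bounds sum to $O(1)$. Also,

$$\Big\|\sum_{l_1<l\le l_0}F_l(x)\Big\|^2\le\Big\|\sum_{l_1<l\le l_0}g_{x,l}\Big\|^2\lesssim\log(2b).$$

So $F'=\sum_{l>l_1}F_l$ satisfies $\max_x\|F'(x)\|^2\lesssim\log(2b)$. Since $\sum_{l>l_1}\Phi_l$ is a contraction, $\|F'\|_2\le\|F\|_2$. Hence $\|F'\|_4^4\lesssim\log(2b)\|F\|_2^2$.

For $l\le l_1$, the matrix $\Pi L^{-m/2}\Phi_l$ has rank at most $b$ and operator norm $O(2^{lm})$. Thus $\|F_l\|_2^2\lesssim b2^{ld}$. Since $\|F_l(x)\|\lesssim1$,

$$\sum_{l\le l_1}\|F_l\|_4\lesssim(b2^{l_1d})^{1/4}\le\|F\|_2^{1/2}.$$

The triangle inequality completes the proof. ∎

## A.3 Proof of Lemma 2

**A multiwavelet basis.** We use a discrete form of the construction in [1]. Bisect $\{1,\ldots,N\}$ repeatedly into nearly equal intervals, stopping at the last level where all have at least $m+1$ points. Products of intervals from one level form a tree of cubes. A cube $Q$ at depth $i$ has sides of order $\ell_Q=N2^{-i}$.

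Let $V_Q$ be the space of polynomials on $Q$ with degree at most $m$ in each variable, extended by zero. Let $W_Q$ be the orthogonal complement of $V_Q$ in the sum of the spaces $V_{Q'}$ over its children, or in $\mathbb R^Q$ if $Q$ is a leaf. Then

$$\mathbb R^n=V_{\rm root}\oplus\bigoplus_QW_Q,$$

and the summands are orthogonal and of bounded dimension. Write $\Pi_Q$ for the projection onto $W_Q$.

We use the standard equivalence of norms for these polynomials. On a box with at least $m+1$ points per side, the average of $|P|$ bounds, up to a constant, the maximum of $|P|$ on any bounded dilate of the box. In particular, unit vectors in $W_Q$ have entries $O(\ell_Q^{-m})$, so

$$\|\Pi_Qu\|\lesssim\ell_Q^{-m}\min_{P\in V_Q}\|u-P\|_{\ell_1(Q)}.\tag{A.1}$$

For KTF, set $p=0$. For even-order GTF, set $p=k$. In both cases, let $r=m-p\ge1$ and $u=L^{p/2}\theta$, where $L^0=I$. Then $\Delta\theta$ lists the $r$th order differences of $u$ along coordinate directions. Assign the absolute value of each difference to the first node in its stencil. This defines a measure $\mu$ on the grid, of total mass $C=\|\Delta\theta\|_1$. With $a_Q=\ell_Q^p\|\Pi_Qu\|$, we will prove

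$$\#\{Q:a_Q>\tau\}\lesssim C/\tau\quad\text{for all }\tau>0.\tag{A.2}$$

**A Poincaré inequality.** We claim that there is a polynomial $P$, of degree less than $r$ in each variable, with

$$\|u-P\|_{\ell_1(B)}\lesssim\ell^r\mu(B),\tag{A.3}$$

in each of two cases.

First, let $B$ be a box whose sides are of order $\ell$ and at least $m+1$. Let $\pi_i$ be least squares projection onto polynomials of degree less than $r$, along each line of $B$ in direction $i$. It is bounded on $\ell_1$ by norm equivalence. Discrete Taylor expansion along lines then gives $\|(I-\pi_i)u\|_{\ell_1(B)}\lesssim\ell^r\mu(B)$. Take $P=\pi_1\cdots\pi_du$ and telescope.

Second, let $B$ be a cube of side of order $\ell$, with one grandchild removed. Then $B$ is a union of at most $2d$ slabs, at least one in each direction. Each slab is a box as in the first case, and so is the intersection of two slabs in different directions. Since $d\ge2$, these intersections link all the slabs. By norm equivalence, the polynomial chosen for one slab satisfies (A.3) on all of them.

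**Counting large coefficients.** Starting at $Q_0=Q$, let $Q_{i+1}$ be a child of $Q_i$ of largest $\mu$-mass, breaking ties by a fixed rule. Below a leaf, put $Q_i=\emptyset$. Define $\nu_Q=\mu(Q\setminus Q_1)$ and $\nu_\emptyset=0$.

Let $P_i$ satisfy (A.3) on $Q_i\setminus Q_{i+2}$, whose mass is $\nu_{Q_i}+\nu_{Q_{i+1}}$. Both $P_i$ and $P_{i+1}$ approximate $u$ on $Q_{i+1}\setminus Q_{i+2}$. Norm equivalence therefore controls $P_i-P_{i+1}$ on all of $Q_{i+1}$, and

$$\|u-P_i\|_{\ell_1(Q_i)}\le\|u-P_{i+1}\|_{\ell_1(Q_{i+1})}+K\ell_{Q_i}^r(\nu_{Q_i}+\nu_{Q_{i+1}}+\nu_{Q_{i+2}}).$$

Summing over $i$, and using (A.1) and $p+r=m$, we obtain

$$a_Q\lesssim\sum_{i\ge0}2^{-i}\nu_{Q_i}.\tag{A.4}$$

Next, the number of cubes $Q'\subseteq Q$ with $\nu_{Q'}>\tau$ is at most $(2^d\mu(Q)/\tau-1)_+$. This is clear for a leaf, and we continue by induction. If $\nu_Q\le\tau$, it suffices to add the bounds for the children. If $\nu_Q>\tau$, then at least two children have mass above $\tau/2^d$. The children's bounds then sum to at most $2^d\mu(Q)/\tau-2$, which leaves room for $Q$ itself.

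If $a_Q>\tau$, then (A.4) gives $\nu_{Q_i}\gtrsim(3/2)^i\tau$ for some $i$. The pair $(i,Q_i)$ determines $Q$. Hence there are $O(\sum_i(2/3)^iC/\tau)$ such cubes, which proves (A.2). Summing (A.2) over dyadic thresholds also gives

$$\sum_{Q:\,a_Q\le\tau}a_Q^2\lesssim C\tau.\tag{A.5}$$

**The dictionary.** For $p=0$, take an orthonormal basis adapted to $V_{\rm root}$ and the $W_Q$. Keep the vectors belonging to $V_{\rm root}$ and to the cubes with $a_Q>\tau$. The lemma follows from (A.2) and (A.5).

For $p>0$, we have $\theta=\bar\theta\mathbb 1+L^{-p/2}u$. Take $\mathbb 1$ together with the image of this basis under $L^{-p/2}$. It remains to show that, for any $w_Q\in W_Q$,

$$\Big\|L^{-p/2}\sum_Qw_Q\Big\|^2\lesssim\sum_Q\ell_Q^{2p}\|w_Q\|^2.\tag{A.6}$$

Let $w^{(\ell)}$ be the sum of the $w_Q$ with $\ell_Q=\ell$. Each $w_Q$ is orthogonal to $V_Q$. So for $2^l\ge\ell$, Taylor expansion and Lemma A.1(a) give

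$$|\Phi_lw^{(\ell)}(x)|\lesssim(\ell/2^l)^{m+1}\sum_{x'}2^{-ld}(1+|x-x'|/2^l)^{-d-1}|w^{(\ell)}(x')|.$$

The kernel in this sum has bounded row and column sums, so it is bounded on $\ell_2$. For $2^l<\ell$, we simply use $\|\Phi_l\|\le1$. On the range of $\Phi_l$, the operator $L^{-p/2}$ has norm $O(2^{lp})$. Since $1\le p\le m$,

$$\|L^{-p/2}\Phi_lw^{(\ell)}\|\lesssim\min\{2^l/\ell,\ \ell/2^l\}\ \ell^p\|w^{(\ell)}\|.$$

Orthogonality of nonadjacent bands, and Young's convolution inequality over scales, give (A.6). ∎

## A.4 Lemma A.2

This is a variant of the usual basic inequality for norm-penalized denoising; compare [7].

**Lemma A.2.** *Let $\mathcal C$ be a nonempty, closed, convex, symmetric set, with support function $h_{\mathcal C}$. Then $\hat\theta=y-\mathrm{Proj}_{\mathcal C}(y)$ satisfies*

$$\big(\mathbb E\|\hat\theta-\theta_0\|^2\big)^{1/2}\le h_{\mathcal C}(\theta_0)^{1/2}+\big(\mathbb E\,\mathrm{dist}^2(\epsilon,\mathcal C)\big)^{1/2}.$$

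*Proof.* Let $\hat z$ and $z$ be the projections of $y$ and $\epsilon$. Since $\hat\theta-\theta_0=\epsilon-\hat z$,

$$\|\hat\theta-\theta_0\|^2=\langle\epsilon-z,\hat\theta-\theta_0\rangle+\langle z-\hat z,\hat\theta\rangle+\langle\hat z-z,\theta_0\rangle.$$

The second term is nonpositive, by the characterization of a projection. The third has mean at most $h_{\mathcal C}(\theta_0)$, because $\mathbb Ez=0$ by symmetry. Apply Cauchy–Schwarz to the first term and solve the quadratic inequality. ∎

## A.5 Proof of Theorem 1

By duality, GTF has the form in Lemma A.2, with $\mathcal C=\{L^{m/2}Y:\|Y\|_\infty\le\lambda\}$ and $h_{\mathcal C}(\theta_0)\le\lambda C_n$. It suffices to prove $\mathbb E\,\mathrm{dist}^2(\epsilon,\mathcal C)=o(C_n)$.

For $0\le j<d$, define

$$\beta_j=\sqrt{2(d-j)/v_j},\qquad w_j=2(d-j)/\beta_j=\sqrt{2v_j(d-j)}.\tag{A.7}$$

Then $\beta_j$ is decreasing, $w_j$ is nondecreasing, and $\Lambda(\gamma)=\max_jw_j(1-\gamma/(d-j))$. Fix $\gamma'\in(0,\gamma)$ with $\Lambda(\gamma')\le\Lambda(\gamma)+\eta/2$.

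Let $X_l(x)=\langle\epsilon,g_{x,l}\rangle$ and $U_i=\sum_{l\le i}X_l$. By Lemma A.1(a) and a union bound, there is an event $\mathcal G$, of probability at least $1-n^{-2}$, on which

$$|\nabla^tX_l(x)|\lesssim2^{-lt}\sqrt{\log N}\quad\text{for all }x,\ l,\text{ and }0\le t\le m.\tag{A.8}$$

**Defining the bad cells.** Two nodes belong to the same *level-$l$ cell* if, in each coordinate $i$, they lie in the same half of the grid and share the value of $\lfloor\rho_i/2^l\rfloor$. These cells are nested and have diameter less than $2^l$. The functions $j_{l'}$ with $l'\ge l$ are constant on each level-$l$ cell.

Consider a level-$i$ cell $Q$ on which $j_i=j$, and set

$$\Gamma=(d-j)\log(N/2^i)-\gamma'\log N.$$

For given $i,j$, there are $O(N^{\gamma'}e^\Gamma)$ such cells. If $\Gamma<0$, we call $Q$ *bad*. This includes the case $j=d$. Otherwise, for $x\in Q$ and $1\le s\le i$, define

$$Z_s(x)=\sum_{l=s}^i\beta_{j_l(x)}X_l(x),\qquad H_s(x)=(\log2)\sum_{l=s}^i(d-j_l(x)).$$

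Choose one representative from each level-$s$ cell in $Q$. Call $Q$ bad if $|Z_s(x)|>2H_s(x)+\Gamma$ for some $s$ and some level-$s$ representative $x$.

**Counting the bad cells.** Lemma A.1(b) gives $\mathrm{Var}\,Z_s(x)=2H_s(x)+O(1)$. By Markov's inequality applied to $e^{\pm Z_s(x)}$,

$$\mathbb P\big(|Z_s(x)|>2H_s(x)+\Gamma\big)\lesssim e^{-H_s(x)-\Gamma}.$$

The sum of $e^{-H_s}$ over the representatives factors across coordinates. A coordinate with $\rho\ge2^i$ on $Q$ contributes at most $2^{i-s}2^{-(i-s+1)}$. In any other coordinate, the range $\rho<2^s$ contributes $1$, and each range $2^l\le\rho<2^{l+1}$ with $s\le l<i$ contributes at most $2^{l-s}2^{-(l-s+1)}$. So the sum is $O((\log N)^d)$. Summing over $s$, over cells and over levels, the total number $T$ of bad cells satisfies

$$\mathbb ET\lesssim N^{\gamma'}(\log N)^{d+2}.\tag{A.9}$$

**Bounding the field on the other cells.** Suppose that $\mathcal G$ holds and $Q$ is not bad. By (A.8), $Z_s$ varies by $O(\sqrt{\log N})$ within a level-$s$ cell. Hence $|Z_s|\le2H_s+\Gamma+O(\sqrt{\log N})$ throughout $Q$.

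Fix $x\in Q$. Since $1/\beta_{j_l(x)}$ is nondecreasing in $l$, there are $c_s\ge0$ with $\sum_{s\le l}c_s=1/\beta_{j_l(x)}$ for all $l\le i$. Then $U_i(x)=\sum_sc_sZ_s(x)$. For large $N$, it follows that

$$\begin{aligned}|U_i(x)|&\le(\log2)\sum_{l\le i}w_{j_l(x)}+\Gamma/\beta_j+O(\sqrt{\log N})\\&\le w_j\Big(\log2^i+\frac{\Gamma}{d-j}\Big)+O(\sqrt{\log N})\\&=w_j\Big(1-\frac{\gamma'}{d-j}\Big)\log N+O(\sqrt{\log N})\ \le\ \lambda.\end{aligned}\tag{A.10}$$

**Repairing the field.** Let $B_i$ be the union of the bad cells of levels at most $i$. Let $\chi_i\in[0,1]$ equal $1$ within distance $2^{i+1}$ of $B_i$, vanish beyond distance $2^{i+2}$, and satisfy $|\nabla^t\chi_i|\lesssim2^{-it}$. To construct it, take the even extension of the indicator of the $3\cdot2^i$-neighborhood of $B_i$, and convolve it with a smooth bump of radius $2^i$ that is even in each coordinate. Note that $\chi_i\le\chi_{i+1}$. With $\chi_{l_*+1}=1$, set

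$$Y=\sum_{l=1}^{l_*}(1-\chi_l)X_l=\sum_{i=1}^{l_*}(\chi_{i+1}-\chi_i)U_i.$$

The weights on the right are nonnegative and sum to at most $1$, and the $i$th weight vanishes on $B_i$. By (A.10), $\|Y\|_\infty\le\lambda$ on $\mathcal G$. Moreover,

$$\epsilon-L^{m/2}Y=\bar\epsilon\mathbb 1+\sum_lL^{m/2}(\chi_lX_l).$$

By (A.8) and the product rule for differences, the $l$th summand has entries $O(2^{-lm}\sqrt{\log N})$. It is supported on $O(T2^{ld})$ nodes. Since $d=2m$, its squared norm is $O(T\log N)$.

Off $\mathcal G$, we use $\mathrm{dist}(\epsilon,\mathcal C)\le\|\epsilon\|$, which contributes $O(1)$ by Cauchy–Schwarz. With (A.9), we conclude that

$$\mathbb E\,\mathrm{dist}^2(\epsilon,\mathcal C)\lesssim1+N^{\gamma'}(\log N)^{d+5}=o(C_n).\qquad∎$$

## A.6 Proof of Theorem 2

We use two results from [3]. First, for any dictionary of at most $n+1$ vectors, complexity-penalized least squares over its subsets satisfies

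$$\mathbb E\|\hat\theta-\theta_0\|^2\lesssim\min_A\big\{\mathrm{dist}^2(\theta_0,\mathrm{span}\,A)+(1+|A|)\log n\big\}.$$

Lemma 2 with $\tau=\sqrt{\log n}$ bounds this by $O(C_n\sqrt{\log n}+\log n)$. Under (2), the first term dominates.

Second, an $\ell_1$ ball of radius $r\in[\sqrt{\log n},n/2]$ has minimax risk $\gtrsim r\sqrt{\log(n/r)}/n$ (Proposition 5 of [3]). The columns of both penalty operators have bounded $\ell_1$ norms. So, as in [16], both classes contain such a ball with $r\asymp C_n$. Under (2), $\log(n/r)\asymp\log n$. ∎

## A.7 Proof of Theorem 3

The upper bound follows from Theorem 1, as $\eta$ is arbitrary. For the lower bound, let $j$ attain the maximum in (4). Write $d'=d-j$, so that $d'>\gamma$. Write $v=v_j$ and $\beta=\beta_j$, so that $\beta^2v=2d'$.

**The prior.** Fix $s\in(0,1)$ and let $a=\sqrt s\,\beta$. Let $M$ be the largest even integer not exceeding $C_n/a$. Consider the nodes with $x_1=\cdots=x_j=1$ and all other coordinates in $[N/4,3N/4]$. In this set, choose $d'$-dimensional cubes $F_1,\ldots,F_M$ of side $h\asymp NM^{-1/d'}$, whose $3h$-neighborhoods $\Omega_1,\ldots,\Omega_M$ in the grid are disjoint. Note that

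$$\log h\sim(1-\gamma/d')\log N.$$

Draw $x_c$ uniformly from $F_c$, independently over $c$, and let

$$\theta_0=a\sum_{c=1}^M(-1)^cg_{x_c}.$$

The signs sum to zero, so $L^{m/2}\theta_0=a\sum_c(-1)^c\delta_{x_c}$. Thus $\theta_0\in\mathcal T_d^k(C_n)$.

**Reduction to one source.** The loss is at least the sum of the losses on the sets $\Omega_c$. Revealing all the other source positions can only lower the Bayes risk on $\Omega_c$. What remains is to estimate $ag_x$ on $\Omega_c$ from $ag_x+\epsilon$, where $x$ is uniform on $F_c$.

For $x,x'\in F_c$, Lemma A.1(a) shows that $g_x-g_{x'}$ has squared norm

$$O\Big(h^2\sum_{|z|>h}|z|^{-d-2}\Big)=O(1)$$

outside $\Omega_c$. So the Bayes risk on $\Omega_c$ is within $O(1)$ of the Bayes risk on the whole grid. Let $\psi_c(t)$ be the Bayes risk, in squared Euclidean norm, for estimating $\beta g_x$ from $\sqrt t\,\beta g_x+\epsilon$. We have shown that

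$$nR\big(\mathcal T_d^k(C_n)\big)\ge\sum_{c=1}^M\big(s\psi_c(s)-O(1)\big).\tag{A.11}$$

All bounds below are uniform in $c$.

**Distances between sources.** Take $x\ne x'$ in $F_c$, and let $i=\lceil\log_2|x-x'|\rceil$. Put $u=\sum_{l\le i}g_{x,l}$ and $u'=\sum_{l\le i}g_{x',l}$. Since $h=o(N)$, we have $j_l(x)=j_l(x')=j$ for all $l\le i$. By Lemma A.1(b), both $\|u\|^2$ and $\|u'\|^2$ equal $v\log|x-x'|+O(1)$. By Lemma A.1(a) and the orthogonality of nonadjacent bands,

$$|\langle u,u'\rangle|\lesssim\sum_{l\le i}\frac{2^l}{|x-x'|}\lesssim1,\qquad \|(g_{x'}-u')-(g_x-u)\|\lesssim\sum_{l>i}\frac{|x-x'|}{2^l}\lesssim1.$$

Therefore

$$\begin{aligned}\|g_{x'}-g_x\|^2&=2v\log|x-x'|+O(\sqrt{\log N}),\\ \|g_{x'}-g_x+u\|^2&=v\log|x-x'|+O(\sqrt{\log N}).\end{aligned}\tag{A.12}$$

**Mutual information.** The mutual information between $\beta g_x$ and $\beta g_x+\epsilon$ is

$$\mathcal I=d'\log h-\mathbb E\log\sum_{x'\in F_c}\exp\Big(\beta\langle\epsilon,g_{x'}-g_x\rangle-\frac{\beta^2}2\|g_{x'}-g_x\|^2\Big).$$

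With $U_i$ as in Section A.5, we have

$$\langle\epsilon,g_{x'}-g_x\rangle\le\langle\epsilon,g_{x'}-g_x+u\rangle+\max_i|U_i(x)|.$$

The last term does not depend on $x'$. Its mean is $O(\sqrt{\log N\log\log N})$, since it is a maximum of $O(\log N)$ absolute Gaussians with variance $O(\log N)$. Take this term outside the logarithm, and apply Jensen's inequality in $\epsilon$ to the rest. By (A.12) and $\beta^2v/2=d'$,

$$\mathcal I\ge d'\log h-\max_{x\in F_c}\log\Big(1+\sum_{x'\in F_c\setminus\{x\}}|x-x'|^{-d'}\Big)-o(\log N)=d'\log h-o(\log N).$$

In the last step, the sum is $O(\log h)$ because $F_c$ has dimension $d'$.

**From information to risk.** By [11], $2\mathcal I=\int_0^1\psi_c(t)\,dt$, and $\psi_c$ is nonincreasing. For independent uniform $x,x'\in F_c$, (A.12) gives

$$\psi_c(0)=\tfrac12\beta^2\,\mathbb E\|g_x-g_{x'}\|^2\le2d'\log h+o(\log N).$$

Since $2\mathcal I\le s\psi_c(0)+(1-s)\psi_c(s)$, we obtain $\psi_c(s)\ge2d'\log h-o(\log N)$. Substituting in (A.11), and using (A.7),

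$$nR\big(\mathcal T_d^k(C_n)\big)\ge(1-o(1))\frac{C_n}{\sqrt s\,\beta}\,2sd'\log h=(1-o(1))\sqrt s\,\Lambda(\gamma)\,C_n\log N.$$

Letting $s\uparrow1$ completes the proof. ∎

## A.8 Proof of Theorem 4

**Lower bound.** Let $\eta=(d-\gamma)/4$. If $b>N^\eta$, the bound follows from Theorem 3, so assume $b\le N^\eta$. For a small constant $c_0>0$, set

$$a^2=c_0\frac{\log N}{\log(2b)},\qquad M=\Big\lfloor\frac{C_n}{2a}\Big\rfloor,\qquad\theta_0=a\sum_{c=1}^M\zeta_cg_{x_c}.$$

Here the $\zeta_c$ are uniform signs and the $x_c$ are uniform on the grid, all independent. Since $\|L^{m/2}g_x\|_1\le2$, this prior is supported on $\mathcal T_d^k(C_n)$.

Consider a block with projection $\Pi$. The vector $Z=\Pi\theta_0$ is symmetric, with

$$V:=\mathbb E\|Z\|^2=Ma^2\,\mathrm{tr}(\Pi L^{-m})/n.$$

Expanding the fourth moment and applying Lemma 1,

$$\mathbb E\|Z\|^4\le3V^2+Ma^4\,\mathbb E\|\Pi g_{x_1}\|^4\le V(3V+Kc_0\log N).$$

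Call the block *light* if $V\le N^{-\eta}$. We claim that on a light block, the Bayes risk given $\Pi y$ is at least $3V/4$.

Let $t^2=(\eta/2)\log N$ and $Z_1=Z\,1\{\|Z\|\le t\}$. For small $c_0$ and large $N$,

$$\mathbb E\|Z-Z_1\|^2\le\mathbb E\|Z\|^4/t^2\le V/16.$$

By symmetry, the density of $\Pi y$ relative to the standard Gaussian on the block is

$$z\mapsto\mathbb E\big[\cosh\langle Z,z\rangle\,e^{-\|Z\|^2/2}\big]\ge e^{-V/2}\ge\tfrac12.$$

Let $Z_1'$ be an independent copy of $Z_1$, and put $\xi=\langle Z_1,Z_1'\rangle$. Bayes' formula, the density bound and Gaussian integration give

$$\mathbb E\big\|\mathbb E[Z_1\mid\Pi y]\big\|^2\le2\,\mathbb E[\xi e^\xi]=2\,\mathbb E[\xi\sinh\xi]\le2e^{t^2}V^2\le2N^{-\eta/2}V.$$

This is at most $V/16$ for large $N$. By the triangle inequality, $\mathbb E\|\mathbb E[Z\mid\Pi y]\|^2\le V/4$, which proves the claim.

It remains to sum $V$ over the light blocks. The eigenvalues of $L$ are $\sum_i4\sin^2(\pi z_i/2N)$, for $z\in\{0,\ldots,N-1\}^d$. Hence the $i$th largest eigenvalue of $L^{-m}$ is of order $n/i$, for $i<n$. In particular, the values $V$ sum over all blocks to $N^{\gamma+o(1)}$. The blocks that are not light therefore have total dimension at most $bN^{\gamma+\eta+o(1)}\le N^{d-\eta}$. On a subspace of this dimension, the trace of $L^{-m}$ is at most the sum of that many largest eigenvalues. Thus

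$$\sum_{\rm light}V\gtrsim Ma^2\sum_{N^{d-\eta}<i<n}\frac1i\gtrsim C_n\,a\log N.$$

This holds for every decomposition, and gives the lower bound.

**Upper bound.** Use the spaces $W_Q$ from Section A.3. We have

$$\|\Pi_Qg_x\|\lesssim\big(1+\mathrm{dist}(x,Q)/\ell_Q\big)^{-d-1}.\tag{A.13}$$

Indeed, if $\mathrm{dist}(x,Q)\le\ell_Q$, apply (A.1) with $P=0$, noting that $\|g_x\|_{\ell_1(Q)}\lesssim\ell_Q^m$ by Lemma A.1(a). Otherwise, take $P$ to be a discrete Taylor polynomial of degree $m$. Its error on $Q$ is $O(\ell_Q^{m+1}\mathrm{dist}(x,Q)^{-d-1})$, and (A.1) again gives (A.13).

Let $b_0$ bound the dimensions of the $W_Q$. Suppose first that $b\ge2^db_0$. Let $J$ be the largest integer with $b_02^{dJ}\le b$, so that $J\asymp\log(2b)$. Divide the levels of the tree into consecutive groups of $J$, the last possibly shorter. For each cube $Q$ at the top of a group, form one block from the $W_{Q'}$ with $Q'\subseteq Q$ in that group.

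By (A.13), the projection of $g_x$ on this block has norm $O(\sqrt J(1+\mathrm{dist}(x,Q)/\ell_Q)^{-d-1})$. These norms sum to $O(\sqrt J)$ within a group, and there are $O(\log N/J)$ groups. Therefore

$$\max_x\sum_t\|\Pi_tg_x\|\lesssim\frac{\log N}{\sqrt{\log(2b)}}.\tag{A.14}$$

If $b<2^db_0$, split each $W_Q$ into one-dimensional blocks. Then (A.14) follows directly from (A.13).

Now apply Lemma A.2 with

$$\mathcal C=\big\{z\perp V_{\rm root}:\ |\langle z,\Pi_tg_x\rangle|\le\sqrt{8\log n}\,\|\Pi_tg_x\|\ \text{ for all }t,x\big\}.$$

This set is a product over blocks, and the estimator leaves the coordinates in $V_{\rm root}$ unchanged. It is thus a $b$-block estimator. By (3) and (A.14),

$$h_{\mathcal C}(\theta_0)\lesssim C_n(\log n)^{3/2}/\sqrt{\log(2b)}.$$

There are at most $n^2$ inequality constraints, and $\epsilon$ satisfies all of them with probability at least $1-2n^{-2}$. On that event, its distance to $\mathcal C$ is the norm of its projection on $V_{\rm root}$. Off that event, we use $\|\epsilon\|$ and Cauchy–Schwarz. Hence $\mathbb E\,\mathrm{dist}^2(\epsilon,\mathcal C)=O(1)$, and the upper bound follows. ∎
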